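# Univariate Rates for Smooth Superpositions with Rough Inner Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies regression functions of the Kolmogorov form $f=\sum_{k=1}^K g_k(\phi_{k,1}(x_1)+\cdots+\phi_{k,d}(x_d))$ on the unit cube. Coppejans (2000) and later authors obtain the univariate rate $n^{-q/(2q+1)}$ when every inner and outer function has smoothness $q$. We show that the inner functions need no smoothness. If $f$ and the $g_k$ have smoothness $q\ge1$, the rate is attainable in $L_2$ when the $\phi_{k,j}$ are merely monotone or of bounded variation. This holds for any design and for errors with bounded conditional variance. For $q>1$, the enlarged class contains functions with no representation of this form by $q$-smooth components, whatever the number of terms. If the inner functions are only bounded, the rate becomes $(\log n/n)^{q/(2q+1)}$. We also treat different degrees of smoothness for $f$ and the $g_k$. For $d\ge2$ and $K\ge d+1$, all of the rates, including the logarithm, are minimax under a uniform design with normal errors. A single estimator attains them for all rational smoothness indices, without knowing the indices, the bounds, or $K$.

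KEY WORDS: Kolmogorov Superposition, Minimax Rates, Monotonicity, Sieve Estimation, Metric Entropy.

## 1 Introduction

A regression function with $d$ arguments and $s$ derivatives cannot in general be estimated faster than $n^{-s/(2s+d)}$ (Stone, 1982). Faster rates require structure. One natural structure comes from Kolmogorov (1957), who proved that every continuous function on the cube can be written as

$$f(\vec x)=\sum_{k=1}^{K} g_k\big(\phi_{k,1}(x_1)+\cdots+\phi_{k,d}(x_d)\big), \tag{1}$$

with $K=2d+1$, continuous *outer functions* $g_k$, and continuous increasing *inner functions* $\phi_{k,j}$.

Coppejans (2000) made (1) into a statistical model. He takes $\phi_{k,j}=\lambda_{j,k}\phi_k$ with $\phi_k$ increasing, and assumes that both $g_k$ and $\phi_k$ have $q\le3$ continuous derivatives. His Theorem 3 states that a spline estimator then converges at the univariate rate $n^{-q/(2q+1)}$.

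Horowitz and Mammen (2007) proved this rate for penalized least squares in nested models of any fixed depth, with all components in a Sobolev space of order $q\ge2$. Liu, Chatzi and Lai (2025) obtain it, up to a logarithm, for spline Kolmogorov–Arnold networks. Other compositions are studied by Juditsky, Lepski and Tsybakov (2009), Baraud and Birgé (2014), and Schmidt-Hieber (2020).

In these results the rate is limited by how well the inner functions can be approximated. Yet roughness of the inner functions is essential to Kolmogorov's theorem, in which they cannot be continuously differentiable (Vitushkin and Henkin, 1967). Nor are they identified in general. It is more natural to assume smoothness of the regression function itself.

We therefore suppose that $f$ has smoothness $s\ge1$ in each variable and that the outer functions have smoothness $q>0$. The inner functions may be discontinuous. For fixed $d\ge2$ and $K$, we obtain the following $L_2$ rates.

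| Outer smoothness | Inner functions monotone or of bounded variation | Inner functions only bounded |
|---|---|---|
| $q\ge s$ | $n^{-s/(2s+1)}$ | $(\log n/n)^{s/(2s+1)}$ |
| $s/d\le q<s$ | $n^{-q/(2q+1)}$ | $n^{-q/(2q+1)}$ |
| $q<s/d$ | $n^{-s/(2s+d)}$ | $n^{-s/(2s+d)}$ |

The upper bounds hold for every design and for errors with bounded conditional variance (Theorem 2). When $K\ge d+1$, every entry is also a lower bound under a uniform design with normal errors (Theorem 3). For sub-Gaussian errors, the first two rows are attained by sieve least squares, with constants polynomial in $d$ and $K$ (Theorem 1).

The class of Coppejans falls under the upper left entry, with $s=q$. His rate therefore survives when smoothness of the inner functions is replaced by one of its consequences, smoothness of $f$. On the enlarged class, standard arguments give only the better of Stone's rate and the rate $n^{-1/3}$ for monotone functions. For $q=3$ and $d\ge3$, the improvement is from $n^{-1/3}$ to $n^{-3/7}$. The table also shows what the remaining conditions contribute. Less smoothness in $f$ or in the $g_k$ costs a power of $n$, and dropping the bound on the variation costs a logarithm.

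In some related models, smoothness of a function can be passed on to its components. See Buhmann and Pinkus (1999) for sums of ridge functions, and Schneider and Uschmajew (2014) for low-rank tensors. That route is closed here. For $q>1$, Theorem 4 gives a member of our class that is not of the form (1) with $q$-smooth components for any $K$.

Our method does not approximate the inner functions. A smooth $f$ is determined to order $m^{-s}$ by its values on a product grid with mesh of order $1/m$. Those values involve only $O(m)$ values of each inner function. Rounding these to the required accuracy would produce an unwanted logarithm. We instead round them coarsely, which is cheap for sequences of bounded variation. Within each coarse cell the model is nearly polynomial in its parameters, and it can be handled by counting sign patterns.

Section 2 constructs the least squares estimator. Section 3 treats unknown smoothness, heavy tails, and deeper models. Section 4 contains the lower bounds and the example, and Section 5 concludes.

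## 2 Estimator

Let $I=[0,1]$ and $d\ge2$. For $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$, let $H^\alpha(L)$ be the set of functions $h$ on $I$ such that

$$|h^{(v)}|\le L\quad(0\le v\le \ell),\qquad |h^{(\ell)}(x)-h^{(\ell)}(z)|\le L|x-z|^{\alpha-\ell}.$$

The Taylor polynomial of degree $\ell$ at $z$ then approximates $h(x)$ within $L|x-z|^\alpha$.

**DEFINITION 1** Fix $s\ge1$, $q>0$, $L>0$, an integer $K\ge1$, and $V\in[1,\infty]$. Let $\mathcal A(s)$ be the set of functions on $I^d$ that belong to $H^s(L)$ in each variable, for all values of the other variables. Let $\mathcal F_V(s,q)$ be the set of $f\in\mathcal A(s)$ having a representation (1) with

$$g_k\in H^q(L),\qquad \phi_{k,j}\ge0,\qquad \sum_{j=1}^d\sup\phi_{k,j}\le1,\qquad \mathrm{TV}(\phi_{k,j})\le V,$$

where TV denotes total variation.

The two middle conditions are a normalization that keeps the argument of $g_k$ in $I$. Monotone inner functions satisfy the last condition with $V=1$, and the condition is void when $V=\infty$. By the chain rule, the class in Definition 1 of Coppejans (2000), rescaled to $I^d$, lies in $\mathcal F_1(q,q)$ for a suitable $L$.

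**ASSUMPTION 1** The pairs $(\vec x_i,y_i)$, $i=1,\dots,n$, are iid, with $y_i=f(\vec x_i)+\epsilon_i$, $E[\epsilon|\vec x]=0$ and $E[\epsilon^2|\vec x]\le\sigma^2$. The distribution $P$ of $\vec x$ on $I^d$ is arbitrary and unknown.

The next assumption is used only for least squares.

**ASSUMPTION 2** $E[e^{t\epsilon}|\vec x]\le e^{\sigma^2t^2/2}$ for all real $t$.

We write $\|\cdot\|$ for the $L_2(P)$ norm, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. The smallest number of sets of $L_2(Q)$-diameter at most $\delta$ that cover $\mathcal U$ is $N_Q(\delta,\mathcal U)$. The same number for the supremum norm is $N_\infty(\delta,\mathcal U)$.

Constants are positive and may change from line to line. Those written $c$ are absolute, and those written $C$ depend only on $s$ and $q$. Those written $a$ or $A$ may also depend on $d,K,L,V,\sigma$, but not on $n$, $P$ or $f$.

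We begin with an interpolation operator. Fix an integer $m\ge2s$ and the grid

$$\Gamma=\{i/(dm):0\le i\le dm\}.$$

Given $x\in I$, let $z_0$ be the nearest grid point, with ties broken to the left. Put $z_v=z_0\pm v/m$ for $1\le v<\lceil s\rceil$, using the plus sign when $z_0\le1/2$ and the minus sign otherwise. These points lie in $\Gamma$. Let $\sum_v w_v(x)h(z_v)$ be the value at $x$ of the polynomial interpolating $h$ at $z_0,\dots,z_{\lceil s\rceil-1}$. Write $T_j$ for this operation in the $j$th variable, and $T=T_1\cdots T_d$. The function $Th$ depends only on the values of $h$ on $\Gamma^d$.

**LEMMA 1** $\|Th\|_\infty\le C\max_{\Gamma^d}|h|$, and $\|f-Tf\|_\infty\le CLm^{-s}$ for $f\in\mathcal A(s)$.

*Proof* The weights $w_v(x)$ are the Lagrange polynomials for the nodes $0,\dots,\lceil s\rceil-1$, evaluated within $1/(2d)$ of zero. Hence $|w_0-1|\le C/d$, and $|w_v|\le C/d$ for $v\ge1$. Each $T_j$ has norm at most $1+C/d$, so a product of at most $d$ of them has norm at most $e^C$.

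Since $T_j$ reproduces the Taylor polynomial at $x$ in the $j$th variable,

$$\|f-T_jf\|_\infty\le L\sup_x\sum_v|w_v(x)|\,|z_v-x|^s\le CL\{(dm)^{-s}+d^{-1}m^{-s}\}\le CLm^{-s}/d.$$

Now use $f-Tf=\sum_jT_1\cdots T_{j-1}(f-T_jf)$. □

The outer functions will be splines of degree $\lceil q\rceil$ with $r\ge1$ equally spaced interior knots. By Schumaker (1981, Theorem 6.20 and Corollary 6.21), each $g\in H^q(L)$ has such a spline approximant $\tilde g$ with

$$\|(g-\tilde g)^{(v)}\|_\infty\le CLr^{v-q}\quad(v<\lceil q\rceil),\qquad \|\tilde g^{(\lceil q\rceil)}\|_\infty\le CLr^{\lceil q\rceil-q}.$$

It follows that $\tilde g\in H^q(C_0L)$ for a constant $C_0\ge1$ depending only on $q$. To check the Hölder condition, use the second bound for increments shorter than $1/r$ and the first for longer ones. Let $\mathcal S_r$ be the set of these splines that lie in $H^q(C_0L)$.

Kolmogorov and Tikhomirov (1961) show that $\log N_\infty(\delta,H^q(L))\le C(L/\delta)^{1/q}$ for $\delta\le L$. Thus $\mathcal S_r$ splits into $e^{Cr}$ sets of diameter at most $Lr^{-q}$. Each lies in a linear space of dimension at most $Cr$, and a ball of radius $R$ in dimension $p$ is covered by $(1+4R/\delta)^p$ sets of diameter $\delta$. Therefore

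$$\log N_\infty(\delta,\mathcal S_r)\le Cr\log(e+Lr^{-q}/\delta),\qquad\delta>0. \tag{2}$$

**DEFINITION 2** The sieve $\Omega(m,r)$ consists of the functions $Th$, where

$$h(\vec z)=\sum_{k=1}^Kg_k\Big(\sum_{j=1}^d\theta_{k,j}(z_j)\Big),\qquad \vec z\in\Gamma^d.$$

Here $g_k\in\mathcal S_r$, each $\theta_{k,j}:\Gamma\to I$ has variation at most $V$ along $\Gamma$, and $\sum_j\max\theta_{k,j}\le1$. The estimator $\hat\omega_n$ is a measurable minimizer of $\sum_i[y_i-\omega(\vec x_i)]^2$ over $\omega\in\Omega(m,r)$.

The sieve is compact in the supremum norm, and its members are bounded by $CKL$. Given $f\in\mathcal F_V(s,q)$, restrict its inner functions to $\Gamma$ and replace each $g_k$ by $\tilde g_k$. By Lemma 1, this gives $\omega_f\in\Omega(m,r)$ with

$$\|\omega_f-f\|_\infty\le C(Lm^{-s}+KLr^{-q}). \tag{3}$$

**THEOREM 1** Suppose Assumptions 1 and 2 hold and $f\in\mathcal F_V(s,q)$. Put

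$$D_{m,r}=Kr+Kd^2m\log\big(e+\min(V,dm)\,r/m\big).$$

Then

$$E\|\hat\omega_n-f\|^2\le C\Big\{L^2m^{-2s}+K^2L^2r^{-2q}+(\sigma^2+K^2L^2)\frac{D_{m,r}}n\Big\}.$$

In particular, if $s=q$, $V=1$ and $m=r=\lceil2q\,n^{1/(2q+1)}\rceil$, then

$$E\|\hat\omega_n-f\|^2\le C(\sigma^2+K^2L^2)Kd^2\,n^{-2q/(2q+1)}.$$

The proof uses three lemmas. The first combines two classical tools, the random extraction argument of Dudley (1978) and a theorem of Warren (1968). Warren's theorem says that $J\ge p$ real polynomials of degree at most $\ell$ in $p$ variables realize at most $(4e\ell J/p)^p$ sign vectors in $\{-1,1\}^J$. Related covering bounds are given by Zhang and Kileel (2023).

**LEMMA 2** Let $\Pi$ be a polynomial map of degree at most $\ell$, $\ell\ge1$, from $\mathbb R^p$ into $L_2(Q)$. If $\mathcal U\subset\Pi(\mathbb R^p)$ lies in a ball of radius $R$, then

$$\log N_Q(\delta,\mathcal U)\le cp\log(e\ell R/\delta),\qquad0<\delta\le R.$$

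*Proof* Translate so that the ball is centered at zero. The coefficients of $\Pi$ span a finite-dimensional Euclidean space $\mathcal E$. It suffices to bound the size $M\ge2$ of a finite subset of $\mathcal U$ whose points are at least $\delta/2$ apart.

For two such points $u,u'$, consider the triangle in $\mathcal E\times\mathbb R$ with vertices $0$, $(u,R)$ and $(u',R)$. Its area is at least $R\delta/4$, and the two sides meeting at zero have length at most $\sqrt2R$. The angle at zero is therefore at least $\delta/(4R)$. A standard Gaussian linear functional gives $(u,R)$ and $(u',R)$ opposite signs with probability equal to this angle divided by $\pi$, which is at least $\delta/(13R)$.

Draw $J=p+\lceil26(R/\delta)\log M\rceil$ independent functionals. The probability that some pair is separated by none of them is at most $\binom M2M^{-2}<1$. Hence, for some draw, the $M$ points have distinct sign vectors with no zero entries. Each functional of $(\Pi(\theta),R)$ is a polynomial in $\theta$ of degree at most $\ell$. With $t=p^{-1}\log M$, Warren's theorem gives

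$$e^t\le4e\ell(2+26tR/\delta)\le c\ell(R/\delta)e^{t/2}.$$

Thus $t\le c\log(e\ell R/\delta)$. □

**DEFINITION 3** Let $D\ge1$ and $R_0>0$. A set $\Omega$ of bounded measurable functions, separable in the supremum norm, is *$(D,R_0)$-regular* if

$$\log N_Q(\delta,\mathcal U)\le D\log(eR/\delta)$$

whenever $Q$ is a probability measure, $R\ge R_0$, $0<\delta\le R$, and $\mathcal U\subset\Omega$ lies in an $L_2(Q)$ ball of radius $R$.

The next lemma is the main step. It requires no identification of the parameters.

**LEMMA 3** The sieve $\Omega(m,r)$ is $(CD_{m,r},KLr^{-q})$-regular.

*Proof* Fix $Q$, $R\ge KLr^{-q}$, $\delta$ and $\mathcal U$ as in Definition 3. Choose parameters $(g,\theta)$ for each member of $\mathcal U$. Put $\eta=\delta/(C_1K)$, where $C_1\ge1$ will depend only on $s$ and $q$. Then

$$Lr^{-q}/\eta\le C_1R/\delta. \tag{4}$$

*Step 1: the outer functions.* Replace each $g_k$ by a member $\bar g_k$ of a fixed $\eta$-net contained in $\mathcal S_r$. By (2) and (4), the logarithm of the number of possible $\bar g=(\bar g_1,\dots,\bar g_K)$ is at most $CKr\log(eR/\delta)$.

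*Step 2: coarse rounding.* Let $M=\lceil d(L/\eta)^{1/q}\rceil$. By (4), $M\le Cdr(R/\delta)^{1/q}$. Set $\bar\theta=\lfloor M\theta\rfloor/M$, entry by entry.

Write $b=dm+1$ and $V'=\min(V,dm)$, and note that each $\theta_{k,j}$ has variation at most $V'$. The sequence $M\bar\theta_{k,j}$ is determined by its first entry and its increments. These are $b$ integers whose absolute values sum to at most $2V'M+b$. The number of such sequences is at most

$$2^b\binom{\lfloor2V'M\rfloor+2b}{b}\le\{4e(1+V'M/b)\}^b.$$

There are $Kd$ sequences, and $V'M/b\le C(V'r/m)(R/\delta)^{1/q}$. The logarithm of the number of possible $\bar\theta$ is therefore at most

$$CKd^2m\log(e+V'r/m)\log(eR/\delta).$$

*Step 3: a single cell.* Fix $(\bar g,\bar\theta)$. For $\vec z\in\Gamma^d$, let $P_{k,\vec z}$ be the Taylor polynomial of $\bar g_k$ of degree $\lceil q\rceil-1$ at the point $\sum_j\bar\theta_{k,j}(z_j)\in I$. Define

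$$\Pi(\theta)=T\Big[\vec z\mapsto\sum_kP_{k,\vec z}\Big(\sum_j\theta_{k,j}(z_j)\Big)\Big].$$

Because $T$ is linear, $\Pi$ is a polynomial map into $L_2(Q)$. It has degree at most $\lceil q\rceil$ in $p=Kdb$ variables.

If $\omega\in\mathcal U$ has parameters $(g,\theta)$ in this cell, Lemma 1 gives

$$\|\omega-\Pi(\theta)\|_\infty\le CK\{\eta+C_0L(d/M)^q\}\le C(1+C_0)K\eta\le\delta/4,$$

once $C_1$ is large enough. The corresponding points $\Pi(\theta)$ thus lie in a ball of radius $2R$. Lemma 2 covers them by $\exp\{Cp\log(eR/\delta)\}$ sets of diameter at most $\delta/2$. The members of $\mathcal U$ in the cell are then covered by the same number of sets of diameter at most $\delta$.

Multiplying the three counts proves the lemma. □

The last lemma is a standard chaining argument. The symmetrization follows Liang, Rakhlin and Sridharan (2015).

**LEMMA 4** Let $\Omega$ be $(D,R_0)$-regular, and let $f$ and all members of $\Omega$ be bounded by $B$. Under Assumption 1,

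$$E\sup_{v\in\Omega-f}\big(\|v\|^2-2\|v\|_n^2\big)\le c(R_0^2+B^2D/n). \tag{5}$$

If Assumption 2 also holds, then

$$E\sup_{v\in\Omega-f}\big(4\langle\epsilon,v\rangle_n-\|v\|_n^2\big)\le c(R_0^2+\sigma^2D/n). \tag{6}$$

*Proof* Condition on the regressors. Let $X_v$ be a separable process on $(\Omega-f)\cup\{0\}$ with $X_0=0$ and

$$E\,e^{t(X_v-X_{v'})}\le\exp\{t^2\tau^2\|v-v'\|_n^2/(2n)\}\quad\text{for all }t.$$

Put $R_1^2=R_0^2+\tau^2D/n$ and $Z(R)=\sup_{\|v\|_n\le R}|X_v|$. Let $N(\delta)$ be the empirical covering number of the index set of this supremum. For $R\ge R_1$, the entropy integral bound (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives

$$\{EZ(R)^4\}^{1/4}\le\frac{c\tau}{\sqrt n}\int_0^{2R}\sqrt{1+\log N(\delta)}\,d\delta\le c\tau R\sqrt{D/n}\le cRR_1.$$

Split the index set into dyadic shells, and use $(Z-t)_+\le Z^4/t^3$. This yields

$$E\sup_v(X_v-\|v\|_n^2)\le EZ(R_1)+\sum_{j\ge1}\frac{EZ(2^jR_1)^4}{(4^{j-1}R_1^2)^3}\le cR_1^2. \tag{7}$$

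Taking $X_v=4\langle\epsilon,v\rangle_n$ and $\tau=4\sigma$ proves (6).

For (5), let $P_n$ and $P_n'$ be the empirical measures of the regressors and of an independent copy. By Jensen's inequality, the left side of (5) is at most

$$E\sup_v\big\{\tfrac32(P_n'-P_n)v^2-\tfrac12(P_n'+P_n)v^2\big\}.$$

Exchange each observation with its copy according to independent random signs $\zeta_i$, and split the supremum in two. The result is at most $E\sup_v\{3\langle\zeta,v^2\rangle_n-\|v\|_n^2\}$. Since $|v|\le2B$, inequality (7) applies with $\tau=12B$. □

*Proof of Theorem 1* Let $\hat v=\hat\omega_n-f$ and $v_0=\omega_f-f$. The sum of squares at $\hat\omega_n$ is no larger than at $\omega_f$, so

$$\|\hat v\|_n^2\le2\|v_0\|_n^2-4\langle\epsilon,v_0\rangle_n+\big(4\langle\epsilon,\hat v\rangle_n-\|\hat v\|_n^2\big).$$

The first term on the right is bounded by (3), and the second has mean zero. The third is bounded in mean by Lemma 3 and (6). Finally, (5) with $B=CKL$ passes from $E\|\hat v\|_n^2$ to $E\|\hat v\|^2$. □

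If the inner functions are known to be non-decreasing, the variation constraint may be replaced by monotonicity of each sequence $\theta_{k,j}$. The smaller sieve still contains $\omega_f$, so Theorem 1 holds for it with $V=1$.

## 3 Adaptation

Least squares uses Assumption 2 and knowledge of the class. Both can be dispensed with. Put $\gamma=\max\{s/d,\min(s,q)\}$ and

$$\rho_n=\begin{cases}(\log n/n)^{s/(2s+1)},&\text{if }V=\infty\text{ and }q\ge s,\\ n^{-\gamma/(2\gamma+1)},&\text{otherwise.}\end{cases}$$

These are the rates tabulated in the Introduction.

**THEOREM 2** Suppose Assumption 1 holds and $n\ge3$.

(i) For each choice of $s,q,K,L,V,\sigma$, there is an estimator with

$$\sup_{f\in\mathcal F_V(s,q)}E\|\hat f_n-f\|^2\le A\rho_n^2.$$

(ii) There is one estimator, depending only on the data, that satisfies this bound for all rational $s\ge1$ and $q>0$ and all $K,L,V,\sigma$. It also has risk at most $An^{-2s/(2s+d)}$ on $\mathcal A(s)$ for every rational $s\ge1$.

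The last statement concerns misspecification. Coppejans (2000, Section 4) guards against failure of the model by mixing with a general multivariate estimator, and notes that the faster rate is then lost. The estimator in (ii) keeps both rates.

We build an empirical net from one part of the sample and select from it with another, as in Rakhlin, Sridharan and Tsybakov (2017). The selection rule is the truncated min-max device of Audibert and Catoni (2011).

**LEMMA 5** Suppose Assumption 1 holds. Let $\mathcal U$ be a fixed finite set of measurable functions, and let $B>0$ bound $\sigma$, $|f|$, and $|u|$ for all $u\in\mathcal U$. There is a rule $\hat u\in\mathcal U$, depending only on $\mathcal U$, $B$ and the data, such that

$$E\|\hat u-f\|^2\le6\min_{u\in\mathcal U}\|u-f\|^2+160B^2n^{-1}\log|\mathcal U|.$$

*Proof* The function $\chi(t)=\mathrm{sign}(t)\log(1+|t|+t^2/2)$ is odd and satisfies $e^{\chi(t)}\le1+t+t^2/2$. Put $\lambda=1/(40B^2)$ and

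$$Z_i(u,v)=[y_i-u(\vec x_i)]^2-[y_i-v(\vec x_i)]^2,\qquad W(u,v)=\sum_i\chi(\lambda Z_i(u,v)).$$

Let $\hat u$ minimize $\max_{v\in\mathcal U}W(u,v)$.

Write $e_u=\|u-f\|^2$. Since $Z_i=(v-u)(2\epsilon_i+2f-u-v)$, we have $EZ_i=e_u-e_v$ and

$$EZ_i^2\le20B^2\|u-v\|^2\le40B^2(e_u+e_v).$$

Consequently $Ee^{W(u,v)}\le\exp\{n\lambda(3e_u-e_v)/2\}$.

Let $u_0$ minimize $e_u$, and put $\Delta=\max_v\{W(u_0,v)-n\lambda(3e_{u_0}-e_v)/2\}$. Then $E\Delta\le\log Ee^\Delta\le\log|\mathcal U|$. The definitions of $\hat u$ and $\Delta$ give

$$W(\hat u,u_0)\le\max_vW(u_0,v)\le\Delta+\tfrac32n\lambda e_{u_0},$$

$$W(u_0,\hat u)\le\Delta+\tfrac12n\lambda(3e_{u_0}-e_{\hat u}).$$

The two left sides sum to zero. Hence $e_{\hat u}\le6e_{u_0}+4\Delta/(n\lambda)$. □

*Proof of Theorem 2* Let $\mathcal C$ be either $\mathcal F_V(s,q)$ or $\mathcal A(s)$.

*Step 1: sieves.* For each $0<\delta\le1$ there is an $(AD(\delta),\delta)$-regular set $\Omega_\delta$, bounded by $A$, that approximates every member of $\mathcal C$ within $\delta/4$ in the supremum norm. Here

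$$D(\delta)=\begin{cases}\delta^{-d/s},&\mathcal C=\mathcal A(s),\\ \delta^{-1/s}\log(e/\delta),&\mathcal C=\mathcal F_\infty(s,q)\text{ with }q\ge s,\\ \delta^{-1/\min(s,q)},&\text{otherwise.}\end{cases}$$

For $\mathcal F_V(s,q)$, take $\Omega(m,r)$ with $m=\lceil A\delta^{-1/s}\rceil$ and $r=\lceil A\delta^{-1/q}\rceil$, and apply (3) and Lemma 3. Indeed, $D_{m,r}\le A(m+r)$ if $V<\infty$, and $D_{m,r}\le A\{r+m\log(er)\}$ if $V=\infty$. For $\mathcal A(s)$, take $T\mathcal A(s)$ with the same $m$. This set lies in a linear space of dimension at most $(dm+1)^d$.

*Step 2: entropy of the class.* Consider a subset of $\mathcal C$ of $L_2(Q)$-diameter at most $2\delta$. Its approximants in $\Omega_\delta$ lie in a ball of radius $3\delta$, so they are covered by $e^{AD(\delta)}$ sets of diameter at most $\delta/2$. The subset itself is therefore covered by $e^{AD(\delta)}$ sets of diameter at most $\delta$.

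Since $\mathcal C$ is uniformly bounded and Lipschitz, $N_\infty(1,\mathcal C)\le A$. Repeated halving gives

$$\sup_Q\log N_Q(\delta,\mathcal C)\le A+A\sum_{j\ge0:\,2^j\delta\le1}D(2^j\delta)\le AD(\delta). \tag{8}$$

*Step 3: a known class.* Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$. Go through a fixed sequence in $\mathcal C$ that is dense in the supremum norm. Retain a function when its empirical distance, on the first subsample, from every function already retained exceeds $\delta$. By (8), the retained set $\mathcal U$ has $\log|\mathcal U|\le AD(\delta)$.

If $f\in\mathcal C$, some $u\in\mathcal U$ has $\|u-f\|_{n'}\le2\delta$. Its approximant $\omega\in\Omega_\delta$ has $\|\omega-f\|_{n'}\le3\delta$. Therefore

$$\|u-f\|^2\le\delta^2+2\|\omega-f\|^2\le37\delta^2+2\sup_{v\in\Omega_\delta-f}\big(\|v\|^2-2\|v\|_{n'}^2\big).$$

Apply Lemma 5 on the second subsample, conditionally on the first, with $B=\max(L,\sigma)$. By (5), the selected function has risk at most $A\{\delta^2+D(\delta)/n\}$.

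In the three cases of Step 1, take $\delta$ equal to

$$n^{-s/(2s+d)},\qquad(\log n/n)^{s/(2s+1)},\qquad n^{-\min(s,q)/(2\min(s,q)+1)},$$

respectively. The risk is then at most $A\delta^2$. When $q<s/d$, use the estimator for the larger class $\mathcal A(s)$. This proves (i).

*Step 4: an unknown class.* Enumerate the estimators of Step 3 for both kinds of class, over rational $s,q$, positive integers $K,L,\sigma$, and $V\in\{1,2,\dots,\infty\}$. Every model in (ii) is contained in a listed model with the same rate. Truncate the first $n$ estimators at $\pm\log n$, and select among them on the third subsample by Lemma 5, with $B=\log n$.

For a given model and all large $n$, the relevant estimator is among the candidates and is unchanged by truncation, and $\log n\ge\max(L,\sigma)$. Selection multiplies its risk by six and adds at most $160(\log n)^3/n'$, which is of smaller order. For the finitely many remaining $n$, the risk is at most $(L+\log n)^2$. □

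The same argument frees the first layer of a deeper model.

**COROLLARY 1** Let $\mathcal O$ be a bounded subset of the Hölder space of order $q$ on $I^{Kd}$, with $\log N_\infty(\delta,\mathcal O)=O(\delta^{-1/q})$. Theorem 2(i) holds, with $A$ depending also on $\mathcal O$, for the class of $f\in\mathcal A(s)$ of the form

$$f(\vec x)=\Phi\big(\{\phi_{k,j}(x_j)\}_{k,j}\big),\qquad\Phi\in\mathcal O,\quad\phi_{k,j}:I\to I,\quad\mathrm{TV}(\phi_{k,j})\le V.$$

*Proof* In Definition 2, take $h(\vec z)=\Phi(\{\theta_{k,j}(z_j)\})$ and drop the constraint on $\sum_j\max\theta_{k,j}$. Let $\Phi$ range over an $r^{-q}$-net contained in $\mathcal O$, of size at most $e^{Ar}$. The approximation error is at most $A(m^{-s}+r^{-q})$.

In the proof of Lemma 3, take $R\ge r^{-q}$. Step 1 becomes the choice of a member of this net. Step 2 applies with $M=\lceil A\delta^{-1/q}\rceil\le Ar(R/\delta)^{1/q}$. Step 3 uses the multivariate Taylor polynomial of $\Phi$ at $\{\bar\theta_{k,j}(z_j)\}$, whose remainder is at most $AM^{-q}$. The sieve is thus $(AD_{m,r},r^{-q})$-regular, and the proof of Theorem 2(i) applies. □

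For $q\ge1$, the conditions on $\mathcal O$ hold for any fixed network of sums, products, and univariate functions from Hölder balls of order $q$ on compact intervals. These operations preserve Hölder bounds, and the output is Lipschitz in each component in the supremum norm. This covers the Hölder versions of the nested models of Horowitz and Mammen (2007) and of the multiplicative nodes of Liu, Chatzi and Lai (2025).

## 4 Optimality

Both results of this section rest on one identity, which builds a $d$-dimensional bump from increasing inner functions. Fix a nonzero function $\psi\ge0$ in $C^\infty(\mathbb R)$, with compact support in $(0,1)$ and $\|\psi'\|_\infty<1/d$. For $k=0,\dots,d$, the function

$$u_k(t)=\log_2\{1+t+k\psi(t)\}$$

increases strictly from $0$ to $1$ on $I$. The product $\prod_j\{1+t_j+k\psi(t_j)\}$ is a polynomial in $k$ of degree at most $d$. Its $d$th difference extracts the coefficient of $k^d$. Hence, on $I^d$,

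$$\Psi(\vec t)\equiv\prod_{j=1}^d\psi(t_j)=\sum_{k=0}^d\mu_k\,2^{u_k(t_1)+\cdots+u_k(t_d)},\qquad\mu_k=\frac{(-1)^{d-k}}{k!(d-k)!}. \tag{9}$$

We also use a standard fact. Take disjointly supported rescaled copies of a fixed smooth bump, where a copy of scale $w\le1$ has coefficient at most $aw^\alpha$ in absolute value. If $a$ is small, their sum lies in $H^\alpha(L)$.

The next lemma lets the inner functions record which cell of a grid contains $\vec x$. This idea comes from Kolmogorov's proof; see also Schmidt-Hieber (2021).

**LEMMA 6** Let $K\ge d+1$, and let $m,J$ be positive integers. Let $b_1,\dots,b_d$ map $\{0,\dots,m-1\}$ into the nonnegative integers, with $\sum_j\max b_j<J$, and let $\beta:\{0,\dots,J-1\}\to[-1,1]$. If $0<\eta\le a\min(m^{-s},J^{-q})$ with $a$ small enough, then

$$f(\vec x)=\eta\sum_{\vec\nu\in\{0,\dots,m-1\}^d}\beta\Big(\sum_jb_j(\nu_j)\Big)\Psi(m\vec x-\vec\nu) \tag{10}$$

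belongs to $\mathcal F_\infty(s,q)$. If every $b_j$ is strictly increasing, the inner functions can be taken increasing.

*Proof* The fact about bumps gives $f\in\mathcal A(s)$. Fix a smooth $G$, supported in $(-1/4,3/4)$, with $G(z)=2^{2dz}$ on $[0,1/2]$. With $\nu=\min(\lfloor mx\rfloor,m-1)$, define for $k=0,\dots,d$

$$\phi_{k,j}(x)=\frac1J\Big\{b_j(\nu)+\frac{u_k(mx-\nu)}{2d}\Big\},\qquad g_k(z)=\eta\mu_k\sum_{i=0}^{J-1}\beta(i)G(Jz-i).$$

Then $g_k\in H^q(L)$ and $\sum_j\sup\phi_{k,j}\le1$. On the cell $\vec\nu$, the number $J\sum_j\phi_{k,j}(x_j)$ is the integer $\sum_jb_j(\nu_j)$ plus a number in $[0,1/2]$. Identity (9) now shows that the superposition equals (10). The last claim follows from the formula for $\phi_{k,j}$. □

**THEOREM 3** Let $K\ge d+1$, let $P$ be uniform, and let the errors be $N(0,\sigma^2)$, $\sigma>0$, independent of the regressors. For all large $n$,

$$\inf_{\hat f_n}\ \sup_{f\in\mathcal F_V(s,q)}E\|\hat f_n-f\|^2\ge a\rho_n^2.$$

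When $V<\infty$, the bound holds on the subclass with non-decreasing inner functions.

*Proof* We use Fano's method (Tsybakov, 2009, Theorem 2.5). Suppose a class contains $M+1\ge3$ functions whose pairwise distances lie in $[a_1\eta,a_2\eta]$. If $na_2^2\eta^2/(2\sigma^2)\le(\log M)/10$, then its minimax risk is at least $ca_1^2\eta^2$.

We also use the Varshamov–Gilbert bound. For $J\ge8$, there are more than $2^{J/8}$ binary words of length $J$ that differ pairwise in at least $J/8$ places. In each case below, $a_0$ is a sufficiently small constant.

*Case 1: $q<s$.* Take $m=\lceil n^{1/(d(2\gamma+1))}\rceil$, $J=m^d$ and $b_j(\nu)=m^{j-1}\nu$. Then $\min(m^{-s},J^{-q})=J^{-\gamma}$, and we put $\eta=a_0J^{-\gamma}$. The inner functions are increasing. The map $\vec\nu\mapsto\sum_jb_j(\nu_j)$ is a bijection onto $\{0,\dots,J-1\}$, so the functions (10) satisfy

$$\|f_\beta-f_{\beta'}\|^2=\eta^2\|\Psi\|^2J^{-1}\sum_i[\beta(i)-\beta'(i)]^2.$$

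Let $\beta$ range over the Varshamov–Gilbert words. Since $n\eta^2\le a_0^2J$, the risk is at least $a\eta^2\ge an^{-2\gamma/(2\gamma+1)}$.

*Case 2: $q\ge s$ and $V<\infty$.* Take $m=\lceil n^{1/(2s+1)}\rceil$, $\eta=a_0m^{-s}$ and

$$f_\beta(\vec x)=\eta\sum_{\nu=0}^{m-1}\beta(\nu)\psi(mx_1-\nu).$$

Write $f_\beta=L(x_1+f_\beta/L)-Lx_1$. Because $s\ge1$, the function $x_1+f_\beta/L$ maps $I$ increasingly onto itself. Thus $f_\beta$ belongs to the class, with linear outer functions. Words of length $m$ and the inequality $n\eta^2\le a_0^2m$ give the lower bound $an^{-2s/(2s+1)}$.

*Case 3: $q\ge s$ and $V=\infty$.* Take $m=\lceil(n/\log n)^{1/(2s+1)}\rceil$ and $\eta=a_0m^{-s}$. For large $n$ there is an odd prime $p$ between $m^{s/q}/4$ and $m^{s/q}/2$. Put $J=2p$, so that $J^{-q}\ge m^{-s}$ and $p\le m$.

Let $\beta$ be the Legendre symbol modulo $p$. Set $b_2(\nu)=\nu\bmod p$, and $b_j=0$ for $j\ge3$. The hypotheses are the functions (10), indexed by $b_1\in\{0,\dots,p-1\}^m$.

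For $i\not\equiv i'\pmod p$, the classical identity $\sum_{v=0}^{p-1}\beta(i+v)\beta(i'+v)=-1$ gives

$$\sum_{v=0}^{m-1}[\beta(i+v)-\beta(i'+v)]^2\ge2p\lfloor m/p\rfloor\ge m.$$

Two choices of $b_1$ that differ in at least $m/2$ places therefore give functions whose squared distance lies between $\eta^2\|\Psi\|^2/2$ and $4\eta^2\|\Psi\|^2$.

A Hamming ball of radius $m/2$ contains at most $2^mp^{m/2}$ words. Greedy selection thus gives at least $(\sqrt p/2)^m$ choices that differ pairwise in at least $m/2$ places. The logarithm of this number is at least $am\log n$, while $n\eta^2\le a_0^2m\log n$. The risk is at least $a\eta^2\ge a(\log n/n)^{2s/(2s+1)}$. □

We finish by showing that the enlarged class cannot be reached by choosing a better representation, even one with more terms.

**THEOREM 4** Let $q>1$ and $K\ge d+1$. There is a function $f\in\mathcal F_1(q,q)$ of the form

$$f(\vec x)=\sum_{k=0}^dg_k\Big(\frac1d\sum_{j=1}^d\phi_k(x_j)\Big),$$

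with each $\phi_k$ strictly increasing, that has no representation (1) with finitely many terms in which all components are Hölder of order $q$ on compact intervals. For integer $q$, it also has none in which all components lie in the Sobolev space $W^{q,2}$ of a compact interval.

*Proof* Put $\kappa=1/(4d)$, $I_l=(\kappa^{l+1},\kappa^l]$ and $t_l(x)=(\kappa^{-l}x-\kappa)/(1-\kappa)$ for $l\ge0$. Define

$$f(\vec x)=a\sum_{l\ge0}\kappa^{lq}\,\Psi\big(t_l(x_1),\dots,t_l(x_d)\big).$$

For small $a$, $f\in\mathcal A(q)$. Moreover $f(\kappa\vec x)=\kappa^qf(\vec x)$ on $I^d$.

*The representation.* Fix a smooth $G$, supported in $(1-2\kappa,2)$, that equals $2^{d(z-1+\kappa)/\kappa}$ on $[1-\kappa,1]$. Let $\phi_k(0)=0$ and

$$\phi_k(x)=\kappa^l\{1-\kappa+\kappa u_k(t_l(x))\}\quad(x\in I_l),\qquad g_k(z)=a\mu_k\sum_{l\ge0}\kappa^{lq}G(\kappa^{-l}z).$$

Each $\phi_k$ is strictly increasing with $\phi_k(1)=1$. The summands of $g_k$ have disjoint supports, so $g_k\in H^q(L)$ for small $a$.

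Suppose $\max_jx_j\in I_l$, and write $z_k=d^{-1}\sum_j\phi_k(x_j)$. If every $x_j$ lies in $I_l$, then $\kappa^{-l}z_k\in[1-\kappa,1]$, and (9) gives $\sum_kg_k(z_k)=f(\vec x)$. Otherwise

$$3\kappa\le(1-\kappa)/d\le\kappa^{-l}z_k\le1-(1-\kappa)/d\le1-3\kappa.$$

In that case every $g_k(z_k)$ is zero, and so is $f(\vec x)$. Both sides also vanish at the origin.

*No smooth representation.* Suppose $f$ has a representation of either excluded kind, with components again denoted by $g_k$ and $\phi_{k,j}$. Translate so that $\phi_{k,j}(0)=0$, and extend each $g_k$ to the line with the same local smoothness. Write $S_k(\vec x)=\sum_j\phi_{k,j}(x_j)$, and let $\Lambda_k(\vec x)$ be its linear part at the origin. Decompose

$$g_k=P_k+R_k,\qquad\phi_{k,j}=P_{k,j}+R_{k,j},$$

where $P_k$ and $P_{k,j}$ are the Taylor polynomials at zero of degree $\lceil q\rceil-1$.

In the Hölder case, $R_k'(t)=O(|t|^{q-1})$ and $S_k-\Lambda_k=o(|\vec x|)$. In the Sobolev case, the Cauchy–Schwarz inequality gives $R_k'(t)=o(|t|^{q-3/2})$ and $S_k-\Lambda_k=O(|\vec x|^{3/2})$. In both cases $R_{k,j}(x)=O(x^{q-1/2})$. By the mean value theorem,

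$$R_k(S_k)=R_k(\Lambda_k)+o(|\vec x|^q),$$

$$P_k(S_k)=P_k\Big(\sum_jP_{k,j}(x_j)\Big)+P_k'(0)\sum_jR_{k,j}(x_j)+o(|\vec x|^q).$$

Hence $f=F+o(|\vec x|^q)$, where $F$ is a polynomial plus finitely many functions that each depend on one linear form.

Let $\Delta_wh=h(\cdot+w)-h$. Since $d\ge2$, each of these linear forms vanishes on some nonzero vector. Collect one such vector for each form, and add enough nonzero vectors to annihilate the polynomial. This gives $w_1,\dots,w_J$ such that $\prod_i\Delta_{\tau w_i}F=0$, wherever it is defined, for every $\tau$.

For $\vec x$ in the open cube and $\tau$ small, the scaling property of $f$ gives

$$\Big(\prod_i\Delta_{\tau w_i}\Big)f(\vec x)=\kappa^{-lq}\Big(\prod_i\Delta_{\kappa^l\tau w_i}\Big)f(\kappa^l\vec x).$$

The right side tends to zero as $l\to\infty$, so the left side is zero. Dividing by $\tau^J$ and letting $\tau\to0$ shows that $\prod_i(w_i\cdot\nabla)f=0$ on the open cube.

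On $(\kappa,1)^d$, however, $f$ is a nonzero smooth function with compact support. The Fourier transform of this piece would vanish outside the hyperplanes $w_i^\perp$, and hence everywhere. This is a contradiction. □

## 5 Conclusion

For a smooth regression function with equally smooth outer functions, the univariate rate does not depend on smoothness of the inner functions. Monotonicity, which Coppejans (2000) imposed for reasons of representation and computation, is enough by itself. If the inner functions are only bounded, the price is a logarithmic factor, and with $d+1$ or more terms that price cannot be avoided.

The results have three limitations. First, they are statistical and give no efficient algorithm. Theorem 1 concerns the global minimum of a nonconvex criterion, one evaluation of $T$ uses $\lceil s\rceil^d$ grid points, and the estimator of Theorem 2 searches a large net. Second, we do not claim that the powers of $d$ and $K$ in Theorem 1 are the best possible. Third, the example in Theorem 4 and the lower bounds in Cases 1 and 3 of Theorem 3 use inner functions with jumps. The upper bounds apply to continuous inner functions as well, but we have not shown that those two lower bounds persist under a continuity restriction.
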